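# Extreme Individual Treatment Effects: A Universal Normal Law, Identification and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme quantile and average treatment effects compare the tail at one dose with the tail at another, but the two tails may consist of different units. We ask what a continuous treatment does to the units that are actually in the tail. For Pareto-type outcomes and smooth individual dose–response curves, the slope of the tail index $\gamma$ determines the marginal effect of an extreme unit to first order. The possible limit laws of the remaining fluctuation are exactly the centered normal scale mixtures with bounded scale. Neither rank invariance nor unconfoundedness is needed. If the individual log curves have bounded second derivatives, the law is point identified: at dose $t$ and outcome $Y$ it is normal with variance $\gamma''(t)\log Y$. We then identify the growth rate of the average effect on extreme units, which can have the opposite sign to that of the extreme average treatment effect. We also construct asymptotically exact prediction bands for their counterfactual curves.

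## 1 Introduction

This paper studies the effect of a continuous treatment on individual units with extreme outcomes. Huang, Li and Peng (2022) measure tail effects by the extreme quantile treatment effect (EQTE) and the extreme average treatment effect (EATE). These are the ratios of high quantiles and of tail means of the potential outcomes $Y(s)$ and $Y(t)$, so both compare marginal distributions. In their application to campaign contributions, these measures compare the top zip codes under two levels of advertising. They leave open what more advertising would have done to a zip code observed at the top.

For a binary treatment, the two marginals can be coupled arbitrarily and only bounds are available (Fan and Park, 2010). We show that a continuum of Pareto-type marginals is much more restrictive. Let $T$ be the dose, $Z(t)=\log Y(t)$, and $\gamma(t)$ the tail index. For an extreme unit,

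$$
\frac{Z'(T)-\gamma'(T)Z(T)/\gamma(T)}{\sqrt{\gamma''(T)Z(T)-\gamma(T)Z''(T)}}\ \Rightarrow\ N(0,1),
$$

provided that the curves are smooth and the denominator is not too small. The model contains no sum of independent terms and no Gaussian component. It allows hidden confounding of any finite strength that varies smoothly with the dose.

Our work is related to three literatures. Extreme treatment effects have been studied by Zhang (2018), Huang et al. (2022) and Deuber et al. (2024), and recently by Li and Castro-Camilo (2026), Miao et al. (2026), Uehara (2026) and Wang et al. (2026). Their targets are features of marginal or covariate-conditional laws, whereas ours concern the joint law of potential outcomes. In nonseparable models, Hoderlein and Mammen (2007) identify the *mean* marginal effect at a quantile under exogeneity. For exactly linear responses, Gouriéroux et al. (2000) relate the second derivative of a quantile to a conditional variance, and the law of exogenous random coefficients can be identified (Beran and Millar, 1994). We obtain the whole limit distribution without linearity or exogeneity. Finally, normal limits given an extreme component are familiar in extreme value theory (Heffernan and Tawn, 2004; Balkema and Embrechts, 2007; Fougères and Soulier, 2010). So is the geometric calculation of tail dependence (Nolde and Wadsworth, 2022). Those results start from a dependence model. Ours deduce the dependence from one-dimensional tails and smoothness.

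Our proofs use several classical ideas. Parabolic excursions go back to Kac and Slepian (1959). Lemma 3 is a version of the derivation of Maxwell's velocity law from the exponential atmosphere (Feynman et al., 1963, §40-4). The moment argument for Theorem 4.2 is that of Strichartz (1982) for the Radon transform; see Boman and Lindskog (2009).

We make three contributions. First, for any smooth tail index, we characterize the limit laws of extreme individual effects. Second, under bounded curvature, we point identify the limit law of the entire counterfactual curve and compare it with the EQTE and EATE. Third, we give prediction intervals that need no covariates, no weights and no second-order tail condition. To our knowledge these results are new.

Section 2 sets up the model, and Sections 3 to 5 develop the three contributions. Section 6 works out an example and Section 7 concludes. All proofs are in the Supplementary Material below.

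## 2 Basic Framework

The dose $T$ takes values in $[0,1]$. Potential outcomes are positive, and $Z=\log Y(\cdot)$ is a random element of $C^2[0,1]$. We observe $T$ and $Y=Y(T)$. The *individual marginal effect* is $Z'(T)=Y'(T)/Y(T)$.

**Assumption 2.1.** Given $Z$, the dose has a positive density $f(t\mid Z)$. For some finite constant $\Gamma$ and all $s,t$,
$$|\log f(s\mid Z)-\log f(t\mid Z)|\le\Gamma|s-t|.$$

This is a sensitivity model in the spirit of Rosenbaum (1989), except that $\Gamma$ need not be known. It holds if treatment is unconfounded given some variable $X$, observed or not, and $\log f_{T\mid X}$ is uniformly Lipschitz in the dose.

Let $\mathbb P_t$ be the law of $Z$ given $T=t$, with expectation $\mathbb E_t$. Since $d\mathbb P_t/d\mathbb P=f(t\mid Z)/f_T(t)$, we have

$$|\log (d\mathbb P_s/d\mathbb P_t)|\le2\Gamma|s-t|,\qquad|\log(d\mathbb P_t/d\mathbb P)|\le2\Gamma.\tag{1}$$

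Write $\bar F_t(y)=\mathbb P_t\{Y(t)>y\}$. Let $q_t(\alpha)$ be its $\alpha$-quantile, and put $\mathrm{TM}_t(\alpha)=\mathbb E_t\{Y(t)\mid Y(t)>q_t(\alpha)\}$.

**Assumption 2.2.** There are positive functions $\gamma\in C^3[0,1]$ and $c\in C^1[0,1]$ such that, uniformly in $t$,
$$\bar F_t(y)=c(t)y^{-1/\gamma(t)}\{1+o(1)\},\qquad y\to\infty.\tag{2}$$

This is the leading term of the Hall class in Remark 1 of Huang et al. (2022).

The framework has two readings. If $\mathbb P$ is the observational law, the results describe units observed in the tail. Under the conditions of Huang et al., one may instead reweight $\mathbb P$ by their stabilized weights. Then $T$ is independent of $Z$, Assumption 2.1 holds, and $\bar F_t$ is their counterfactual survival function. By (1), the counterfactual tail has index $\gamma$ in both readings.

Throughout, $u=\log\{1/(1-\alpha)\}$. From (2), uniformly in $t$,

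$$\log q_t(\alpha)=\gamma(t)\{u+\log c(t)\}+o(1).\tag{3}$$

Hence $u^{-1}\log\mathrm{EQTE}_{s,t}(\alpha)\to\gamma(s)-\gamma(t)$. The same limit holds for the EATE when $\gamma(s),\gamma(t)<1$.

We write $\mathbb P^\alpha=\mathbb P\{\,\cdot\mid Y>q_T(\alpha)\}$ for the law of a unit that is extreme for its own dose. The symbol $G$ denotes a standard normal variable, $\Phi$ its distribution function, and $\Rightarrow$ weak convergence.

## 3 The Individual Marginal Effect and Its Limiting Distribution

**Assumption 3.1.** $Z\in C^3[0,1]$ and $\mathbb E e^{\epsilon\|Z\|}<\infty$ for some $\epsilon>0$, where $\|Z\|=\max_{0\le j\le3}\sup_t|Z^{(j)}(t)|$.

The logarithm of a Pareto variable has an exponential tail. The assumption asks for tails of the same type, with any scale, for the curve and three derivatives. Curves may cross, and heterogeneity may be infinite-dimensional.

Define the *excess slope* and the *curvature gap* by

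$$S(t)=Z'(t)-\frac{\gamma'(t)}{\gamma(t)}Z(t),\qquad D(t)=\gamma''(t)Z(t)-\gamma(t)Z''(t),$$

and write $S=S(T)$ and $D=D(T)$. Both vanish in the rank-invariant model $Z(t)=\gamma(t)E$, where $E$ is standard exponential.

**Theorem 3.2.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold. Under $\mathbb P^\alpha$, as $\alpha\to1$:*

*(i) If $D/u^{2/3}\to\infty$ in probability, then $S/\sqrt D\Rightarrow N(0,1)$, and $S/\sqrt D$ is asymptotically independent of $T$.*

*(ii) With no condition on $D$, for either sign, every $x>0$, and every $\lambda_0=\lambda_0(u)$ with $\lambda_0/u^{1/3}\to\infty$,*
$$\limsup\mathbb P^\alpha\big(\pm S>x\sqrt{D_+}+\lambda_0\big)\le1-\Phi(x).$$
*Moreover, $Z'(T)/\log Y=\gamma'(T)/\gamma(T)+O_p(u^{-1/2})$.*

*(iii) If $S/\sqrt{\log Y}$ converges in distribution, its limit is $\sqrt{V_0}\,G$ for a bounded $V_0\ge0$ independent of $G$. It converges whenever $D/\log Y$ converges in distribution, and $V_0$ is then the limit of $D/\log Y$.*

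By part (ii), the first-order effect is the same for almost all extreme units at a given dose, and it can be read from the law of $(T,Y)$.

The intuition is that near an exceedance the curve $Z/\gamma$ is a parabola of width about $D^{-1/2}$. On so short an interval the unit's dose density is nearly flat, whatever the confounding. The exponential law of heights then forces a normal law of slopes.

The next theorem shows that (iii) is a complete description.

**Theorem 3.3.** *Let $\gamma\in C^3[0,1]$ and $v\in C^2[0,1]$ be positive, and fix a compactly supported law on $[0,\infty)$. There is a model satisfying Assumptions 2.1, 2.2 and 3.1 in which $T$ is uniform and independent of $Z$, $\bar F_t(y)=y^{-1/\gamma(t)}$ for $y\ge1$, and*
$$D/\log Y=V_0\,v(T)+o_p(1)\quad\text{under }\mathbb P^\alpha.$$
*Here $V_0$ has the given law and is independent of $(T,Y)$.*

Taking $v\equiv1$, a single observable distribution is compatible with every mixture in (iii). Point identification therefore requires information on curvature.

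**Remark 1.** The third derivative in Assumption 3.1 cannot be omitted. Let $Z(t)=\gamma(t)\{E+\cos(\sqrt E\,t+U)\}$, with $U$ uniform on $(0,2\pi)$, $T$ uniform on $[0,1]$, and $E,U,T$ independent. Then (2) holds with $c=\mathbb Ee^{\cos U}$, and the $C^2$ norm of $Z$ has an exponential moment. However, $S/\sqrt{\log Y}\Rightarrow-\sqrt{\gamma(T)}\sin U^*$, where $U^*$ has density proportional to $e^{\cos x}$. This limit is bounded and nondegenerate, so it is not a normal scale mixture.

## 4 Identify the Counterfactual Curve and the Tail Mean

**Assumption 4.1.** For some finite constant $M$, almost surely $\sup_t|Z''(t)|\le M$.

The value of $M$ need not be known. Assumption 3.1 is not used in this section.

### 4.1 Counterfactual Curve

We can now condition on a single dose. We can also drop the smoothness and uniformity in Assumption 2.2.

**Theorem 4.2.** *Suppose Assumptions 2.1 and 4.1 hold, and (2) holds separately for each $t$, with arbitrary $c(t),\gamma(t)\in(0,\infty)$. Then $\gamma$ is convex. For almost every $t\in(0,1)$, under $\mathbb P_t\{\,\cdot\mid Y(t)>y\}$ as $y\to\infty$,*
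$$\frac{Z'(t)-\{\gamma'(t)/\gamma(t)\}\log y}{\sqrt{\log y}}\Rightarrow\sqrt{\gamma''(t)}\,G.\tag{4}$$
*As a process indexed by $s$, in $\ell^\infty([0,1])$,*
$$\frac{\log\{Y(s)/Y(t)\}-(s-t)\{\gamma'(t)/\gamma(t)\}\log y}{\sqrt{\log y}}\Rightarrow(s-t)\sqrt{\gamma''(t)}\,G.\tag{5}$$
*Under Assumption 2.2 these conclusions hold at every $t\in(0,1)$.*

The pointwise form of (2) follows from the second-order condition of Huang et al., whose second-order parameter is negative (de Haan and Ferreira, 2006, §2.3). Convexity of $\gamma$ is a testable implication of Assumption 4.1. When it fails, Section 3 still applies.

### 4.2 Tail Mean and Joint Tail

Fix distinct $s,t\in(0,1)$. For $w\in[0,1]$, put $t_w=t+w(s-t)$, $\gamma_w=\gamma(t_w)$ and $\dot\gamma_w=d\gamma_w/dw$.

**Theorem 4.3.** *Suppose Assumptions 2.1, 2.2 and 4.1 hold, and let $\alpha\to1$.*

*(i) If $\gamma(s),\gamma(t)<1$, the equation $\gamma_w=w$ has a unique root $w_*\in(0,1)$, and*
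$$\frac1u\log\frac{\mathbb E_t\{Y(s)\mid Y(t)>q_t(\alpha)\}}{\mathrm{TM}_t(\alpha)}\to\frac{\gamma_{w_*}-\gamma_0}{w_*}.$$

*(ii) We have $u^{-1}\log\mathbb P_t\{Y(t)>q_t(\alpha),\,Y(s)>q_s(\alpha)\}\to-1/\eta$, where*
$$\eta=\min_{0\le w\le1}\frac{\gamma_w}{(1-w)\gamma_0+w\gamma_1}.$$

Three effects thus grow like $(1-\alpha)^{-\theta+o(1)}$, with exponents given by three slopes of the same convex curve.

| Effect of moving from $t$ to $s$ | Exponent $\theta$ |
|---|---|
| On a typical unit that is extreme at $t$ | $\dot\gamma_0$ |
| On the mean of the units that are extreme at $t$ | $(\gamma_{w_*}-\gamma_0)/w_*$ |
| EQTE and EATE | $\gamma_1-\gamma_0$ |

If $\gamma$ is strictly convex, the exponents increase strictly down the table. Part (ii) identifies the tail dependence coefficient of Ledford and Tawn (1996), in its logarithmic form, for two outcomes that are never observed together. The information comes from the doses between $t$ and $s$.

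## 5 Estimate and Infer the Individual Effects

Let $(T_i,Y_i)_{i=1}^N$ be an i.i.d. sample. A crude estimator of $\gamma$ suffices. With $h=1/\log N$ and $b_N=(\log N)^{-1/3}$, define

$$\hat\gamma(t)=\frac{\max\{\log Y_i:|T_i-t|\le h\}}{\log(Nh)},$$
$$\hat\gamma^{(1)}(t)=\frac{\hat\gamma(t+b_N)-\hat\gamma(t-b_N)}{2b_N},\qquad\hat\gamma^{(2)}(t)=\frac{\hat\gamma(t+b_N)-2\hat\gamma(t)+\hat\gamma(t-b_N)}{b_N^2}.$$

For a further independent unit $(T,Y)$ and a curvature allowance $\kappa\in\mathbb R$, consider the interval

$$I_\kappa=\frac{\hat\gamma^{(1)}(T)}{\hat\gamma(T)}\log Y\ \pm\ \Phi^{-1}(1-\alpha_0/2)\sqrt{\{\hat\gamma^{(2)}(T)+\kappa\hat\gamma(T)\}_+\log Y}.$$

The interval may be chosen arbitrarily when this expression is undefined, an event of vanishing probability.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold, and $\alpha=\alpha_N\to1$ with $u=o\{(\log N)^{4/3}\}$.*

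*(i) Suppose Assumption 3.1 holds and $\gamma''+\kappa\gamma>0$ on $[0,1]$. If $Z''(T)/\log Y\ge-\kappa+o_p(1)$ under $\mathbb P^\alpha$, then*
$$\liminf\mathbb P^\alpha\{Z'(T)\in I_\kappa\}\ge1-\alpha_0.$$
*If $Z''(T)/\log Y\to-\kappa$ in probability, the coverage tends to $1-\alpha_0$.*

*(ii) Suppose Assumption 4.1 holds. For every $t\in(0,1)$ with $\gamma''(t)>0$,*
$$\mathbb P\big[\log\{Y(s)/Y\}\in(s-t)I_0\text{ for all }s\in[0,1]\ \big|\ T=t,\ Y>q_t(\alpha)\big]\to1-\alpha_0.$$

The permitted levels include $1-\alpha_N=N^{-a}$ for every $a>0$. Only a one-sided curvature bound is needed in (i), and $\Gamma$ does not enter the interval. Under that bound, $I_\kappa$ cannot be shrunk by any fixed factor: apply Theorems 3.3 and 3.2(i) with $V_0=1$ and $v$ just below $\gamma''+\kappa\gamma$.

## 6 Numerical Example

Let $Z(t)=\sqrt{2E}\{0.3G_0+(t-0.5)G_1\}$. Here $E$ is standard exponential, $G_0$ and $G_1$ are standard normal, $T$ is uniform, and all four are independent. Each $Z(t)$ has a Laplace distribution, so for $y\ge1$,
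$$\bar F_t(y)=\tfrac12y^{-1/\gamma(t)},\qquad\gamma(t)=\sqrt{0.09+(t-0.5)^2}.$$

Take $t=0.275$ and $s=0.9$. Then $\gamma_0=0.375$, $\gamma_1=0.5$, and $w_*$ solves $13w^2+6w-3=0$. The three exponents in the table are
$$-0.375,\qquad\tfrac58-\tfrac{\sqrt3}2\approx-0.241,\qquad+0.125.$$
The EQTE and EATE tend to infinity. For the units that were extreme at $t$, both the typical outcome ratio and the ratio of mean outcomes tend to zero.

## 7 Conclusion and Discussion

With a continuous treatment, the tail index carries information about individuals. Its slope gives the marginal effect of an extreme unit. Its curvature, compared with that of the unit, gives the variance of a normal fluctuation.

These results concern effects of order $\sqrt{\log Y}$ and larger. Bounded effects, such as those acting through $c(t)$, remain exposed to confounding. We have not established a rate for the normal approximation, and it may be slow because the large parameter is $\log Y$. Finding that rate and treating vector-valued doses are natural next steps.

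## Supplementary Material

### S.1 Preliminary lemmas

In S.1 and S.2, the assumptions of Theorem 3.2 are in force. Fix $\lambda=\lambda(u)$ with $\lambda/u^{1/3}\to\infty$, and put $\delta_u=\lambda^{-1}+u\lambda^{-3}$, which tends to zero. Define the functions of $t$

$$A=Z/\gamma-\log c-u,\qquad H=\max(D,\lambda^2),\qquad R=S/\sqrt H,\qquad V=D/Z.$$

They are evaluated at $T$ inside probabilities and expectations. We use $V$ only where $A$ is bounded below, and there $Z$ is at least a positive multiple of $u$ for large $u$.

By (2), for each $x\in\mathbb R$,

$$e^u\,\mathbb P(A>x\mid T=t)\to e^{-x}\quad\text{uniformly in }t.\tag{6}$$

Let $\mathcal E_u=\{\|Z\|\le2u/\epsilon\}$. Markov's inequality gives $\mathbb P(\mathcal E_u^c)=O(e^{-2u})$. By (3) and (6), $\mathbb P^\alpha$ is within $o(1)$ in total variation of $e^u\mathbb P(\,\cdot\cap\{A>0\}\cap\mathcal E_u)$.

**Lemma 1.** *Let $\Psi(t,a,r,v)$ be $C^1$, with $\Psi$, $\nabla\Psi$ and $r\partial_r\Psi$ bounded. Suppose $\Psi$ vanishes for $t\in\{0,1\}$ and for $a\le a_0$. Let $\chi$ be $C^1$, with $\chi$ and $\chi'$ bounded. Then, with the derivatives of $\Psi$ evaluated at $(T,A,R,V)$,*
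$$e^u\,\mathbb E\Big[\chi(D/\lambda^2)\Big\{R\,\partial_a\Psi-\frac DH\,\partial_r\Psi\Big\}\mathbf 1_{\mathcal E_u}\Big]=O(\delta_u).$$

*Proof.* Direct differentiation gives $(Z/\gamma)'=S/\gamma$ and $(\gamma S)'=-D$. On $\mathcal E_u$ we have $|D|+|D'|+|H'|=O(u)$ for almost every $t$. Where $A\ge a_0$, we also have $|V|+|V'|=O(1)$.

Put $\ell=\gamma H^{-1/2}$. On $\mathcal E_u$, for almost every $t$ with $A\ge a_0$,

$$\ell A'=R-\ell c'/c=R+O(\delta_u),$$
$$\ell R'=-\frac DH-\frac{\gamma'R}{\sqrt H}-\frac{\gamma RH'}{2H^{3/2}}=-\frac DH+O(\delta_u|R|).$$

Each of $\ell$, $\ell'$, $\ell V'$ and $\ell D'/\lambda^2$ is $O(\delta_u)$ there. All implied constants are deterministic.

The function $J(t)=\ell\,\chi(D/\lambda^2)\Psi(t,A,R,V)$ is Lipschitz and vanishes at $0$ and $1$. The bounds above give

$$J'=\chi(D/\lambda^2)\{R\,\partial_a\Psi-(D/H)\partial_r\Psi\}+O(\delta_u)\mathbf 1(A>a_0),\qquad J=O(\delta_u)\mathbf 1(A>a_0).$$

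Integration by parts along the curve and Assumption 2.1 yield
$$\Big|\int_0^1J'(t)f(t\mid Z)\,dt\Big|\le\Gamma\int_0^1|J(t)|f(t\mid Z)\,dt.$$
Multiply by $e^u\mathbf 1_{\mathcal E_u}$, take expectations, and apply (6). ∎

**Lemma 2.** *For each $x$, the variables $R$ and $D_-/\lambda^2$ are asymptotically tight under $e^u\mathbb P(\,\cdot\cap\{A>x\}\cap\mathcal E_u)$.*

*Proof.* Take $a_0<x$. Choose a bounded $C^1$ function $g$ with bounded derivative, such that $g=0$ on $(-\infty,a_0]$ and $g'>0$ on $(a_0,\infty)$. Apply Lemma 1 with $\chi\equiv1$ and $\Psi=t(1-t)g(a)\arctan r$. Since $D_+/H\le1$, and $H=\lambda^2$ when $D<0$, we obtain from (6)

$$e^u\,\mathbb E\Big[T(1-T)\Big\{g'(A)R\arctan R+\frac{g(A)D_-}{\lambda^2(1+R^2)}\Big\}\mathbf 1_{\mathcal E_u}\Big]=O(1).$$

Both terms are nonnegative. By (6), up to arbitrarily small mass, $(T,A)$ lies in a compact subset of $(0,1)\times[x,\infty)$. On that set $T(1-T)$, $g(A)$ and $g'(A)$ are bounded away from zero. Markov's inequality gives tightness of $R$ from the first term, and then of $D_-/\lambda^2$ from the second. ∎

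**Lemma 3.** *Let $m$ be a positive measure on $\mathbb R^2$ whose $a$-marginal is at most $\beta e^{-a}da$. Suppose*
$$\int(r\,\partial_a\Psi-\partial_r\Psi)\,dm=0\quad\text{for all }\Psi\in C_c^1(\mathbb R^2).\tag{7}$$
*Then $m$ charges no line $\{r=x\}$, and for $x\ge0$,*
$$m(a>0,r>x)=m(a>0,r<-x)\le\beta\{1-\Phi(x)\}.$$
*Equality holds if $m(a>0)=\beta$.*

*Proof.* Use the coordinates $(p,r)$, where $p=a+r^2/2$. Then (7) says that the distributional $r$-derivative of the image of $m$ vanishes. That image is therefore a product $\rho(dp)\,dr$. This proves the first assertion and the symmetry, and gives
$$m(a>0,r>x)=\int_{p>0}(\sqrt{2p}-x)_+\,\rho(dp).$$

Let $\Theta$ be uniform on $(0,2\pi)$. Put $\varphi_x(a)=\Pr(\sqrt{2a}\cos\Theta>x)$ for $a>0$, and $\varphi_x(a)=0$ otherwise.

Each coordinate of a uniform point on the sphere of radius $\sqrt{2p}$ in $\mathbb R^3$ is uniform on $[-\sqrt{2p},\sqrt{2p}]$. Given that the third coordinate is $r$, the first is distributed as $\sqrt{2p-r^2}\cos\Theta$. Computing the probability that the first exceeds $x$ in both ways gives
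$$\int_{\mathbb R}\varphi_x(p-r^2/2)\,dr=(\sqrt{2p}-x)_+.$$
Consequently
$$m(a>0,r>x)=\int\varphi_x(a)\,dm\le\beta\int_0^\infty\varphi_x(a)e^{-a}da=\beta\{1-\Phi(x)\},$$
because $\sqrt{2E}\cos\Theta$ is standard normal. If $m(a>0)=\beta$, the marginal equals $\beta e^{-a}da$ on $(0,\infty)$, and equality holds. ∎

### S.2 Proof of Theorem 3.2

Fix a $C^1$ function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\mu_u$ and $\nu_u$ be the laws of $(T,A,R,V)$ under
$$e^u\mathbf 1_{\mathcal E_u}d\mathbb P\qquad\text{and}\qquad e^u\chi(D/\lambda^2)\mathbf 1_{\mathcal E_u}d\mathbb P,$$
respectively. By (6), Lemma 2 and the bound on $V$, every sequence $u\to\infty$ has a subsequence along which both converge weakly on every set $\{a>x\}$. Call the limits $\mu$ and $\nu$.

We have $\nu\le\mu$. The $(t,a)$-marginal of $\mu$ is $f_T(t)e^{-a}dt\,da$, and $v$ is bounded under $\mu$.

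Where $\chi(D/\lambda^2)>0$, we have $D=H$. Lemma 1 therefore gives
$$\int k(t,v)\,(r\,\partial_a\Psi-\partial_r\Psi)(a,r)\,d\nu=0$$
for $\Psi\in C_c^1(\mathbb R^2)$ and $k\in C_c^1((0,1)\times\mathbb R)$. For fixed $\Psi$, this says that a finite signed measure in $(t,v)$ vanishes. Hence the $(a,r)$-marginal of $k\nu$ satisfies (7) for every bounded Borel $k\ge0$.

(i) Let $\lambda/u^{1/3}\to\infty$ so slowly that $\mathbb P^\alpha(D\ge2\lambda^2)\to1$. Then $\nu=\mu$ on $\{a>0\}$, and $R=S/\sqrt D$ with probability tending to one. For an interval $I$, apply the equality case of Lemma 3 with $k=\mathbf 1_I(t)$ and $\beta=\mathbb P(T\in I)$. Every subsequential limit of $(T,R)$ under $\mathbb P^\alpha$ is thus the product of the law of $T$ and $N(0,1)$.

(ii) Choose $\lambda=o(\lambda_0)$ with $\lambda/u^{1/3}\to\infty$. On $\{D<2\lambda^2\}$, Lemma 2 gives $|S|\le\sqrt2\lambda|R|=o_p(\lambda_0)$. On the complement, $\chi=1$ and $R=S/\sqrt D$. Therefore
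$$\mathbb P^\alpha(\pm S>x\sqrt{D_+}+\lambda_0)\le\nu_u(a>0,\pm r>x)+o(1).$$
Lemma 3 with $k\equiv1$ and $\beta=1$ proves the bound. For the last claim, take $\lambda=u^{2/5}$. Then $S=R\sqrt H=O_p(\sqrt u)$, while $\log Y$ is at least a positive multiple of $u$.

(iii) Keep $\lambda=u^{2/5}$. By Lemma 2, $v\ge0$ almost everywhere under $\mu$, and
$$S/\sqrt{\log Y}=R\sqrt{H/Z}=R\sqrt{V_+}+o_p(1).$$
Also $\mu=\nu$ on $\{v>0\}$, since $\lambda^2=o(u)$. Suppose that

$$\mu(a>x,v\in K)=e^{-x}\mu(a>0,v\in K)\quad\text{for all }x\text{ and all Borel }K.\tag{8}$$

The equality case of Lemma 3 then applies with $k=\mathbf 1_K(v)$, for every $K\subset(0,\infty)$. On $\{a>0,v>0\}$, the variable $r$ is thus standard normal given $v$. Hence on $\{a>0\}$, $r\sqrt v$ has the law of $\sqrt{V_0}\,G$, where $V_0$ has the law of $v$ and is independent of $G$.

It remains to obtain (8). The variable $V$ does not depend on $u$, and the event $\{A>x\}$ at level $u$ is the event $\{A>0\}$ at level $u+x$. For bounded continuous $k$, therefore,

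$$\int_{a>x}k(v)\,d\mu_u=e^{-x}\int_{a>0}k(v)\,d\mu_{u+x}+o(1).\tag{9}$$

If $D/\log Y$ converges in distribution, (9) implies (8) for every subsequential limit. This proves the second assertion of (iii).

For the first assertion, replace $\mu_u$ and $\nu_u$ by their averages over $u\in[L,2L]$, and let $L\to\infty$. Tightness and all the limiting relations above pass to these averages. Shifting the window by $x$ changes the average of the right side of (9) by $O(1/L)$. Hence (8) holds for every limit of the averages. If $S/\sqrt{\log Y}$ has a limit law, its averaged laws have the same limit, which is therefore a mixture of the stated form. ∎

### S.3 Proof of Theorem 3.3

Take $T$, $V_0$, $\xi_0$ and $\zeta_0$ independent, with $\xi_0,\zeta_0$ standard normal in $\mathbb R^2$. Put $\omega=\sqrt{V_0v/(2\gamma)}$ and $\vartheta(t)=\int_0^t\omega$. Define
$$\xi=\xi_0\cos\vartheta+\zeta_0\sin\vartheta,\qquad\zeta=-\xi_0\sin\vartheta+\zeta_0\cos\vartheta,\qquad W=|\xi|^2/2,\qquad Z=\gamma W.$$

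Given $(T,V_0)$, the vectors $\xi(T)$ and $\zeta(T)$ are independent and standard normal. So $W(T)$ is standard exponential given $(T,V_0)$, which yields the stated law and independence. Assumption 3.1 holds because $\|Z\|\le C(|\xi_0|^2+|\zeta_0|^2)$.

Differentiation gives
$$W'=\omega\,\xi\cdot\zeta,\qquad W''=\omega'\,\xi\cdot\zeta+\omega^2(|\zeta|^2-2W),\qquad D=-\gamma^2W''-2\gamma\gamma'W'.$$
Under $\mathbb P^\alpha$, we have $W(T)\to\infty$, while $\zeta(T)$ remains standard normal. Hence $D/Z=2\gamma\omega^2+o_p(1)=V_0v(T)+o_p(1)$. ∎

### S.4 Proof of Theorem 4.2

**Step 1.** We prove convexity and choose $t$. For any $t,s\in[0,1]$ and $t_w=t+w(s-t)$ with $w\in[0,1]$, Assumption 4.1 gives

$$|Z(t_w)-(1-w)Z(t)-wZ(s)|\le M.\tag{10}$$

If $Z(t_w)>u\{(1-w)\gamma(t)+w\gamma(s)\}+M$, then $Z(t)>u\gamma(t)$ or $Z(s)>u\gamma(s)$. By (1) and (2), this has probability $O(e^{-u})$. Applying (2) at $t_w$ shows that $\gamma(t_w)\le(1-w)\gamma(t)+w\gamma(s)$. Thus $\gamma$ is convex, and it has a second-order Taylor expansion at almost every point.

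The functions $t\mapsto\sup_{y\ge n}|y^{1/\gamma(t)}\bar F_t(y)/c(t)-1|$ are measurable and tend to zero pointwise. By the theorems of Egorov and Lusin, there are compact sets $K$ of measure arbitrarily close to one on which (2) is uniform and $c$ is continuous.

Almost every $t\in(0,1)$ is a density point of such a set at which $\gamma$ has a second-order expansion. Fix such a $t$. Under Assumption 2.2, every interior point qualifies, with $K=[0,1]$.

**Step 2.** We find the limiting mass of half-planes. Write $\gamma,\gamma',\gamma''$ for the values at $t$. In the rest of this proof, set
$$u=\frac{\log y}\gamma,\qquad\sigma^2=\frac{\gamma''}\gamma,\qquad A=\frac{Z(t)}\gamma-u,\qquad B=\frac{Z'(t)-\gamma'u}{\gamma\sqrt u}.$$
Let $m_u$ be the law of $(A,B)$ under $\mathbb P_t/\bar F_t(y)$.

Since $t$ is a density point, for each $\tau\in\mathbb R$ there are $\tau_u\to\tau$ with $s_u=t+\tau_u/\sqrt u\in K$. Taylor expansion of $Z$ and of the tail index gives
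$$Z(s_u)-u\gamma(s_u)=\gamma\,(A+\tau_uB-\sigma^2\tau^2/2)+o(1),$$
where the remainder has a deterministic bound. By (1), $d\mathbb P_t/d\mathbb P_{s_u}\to1$ uniformly. The choice of $K$ now yields

$$m_u(a+\tau_ub>x)\to\exp(-x+\sigma^2\tau^2/2).\tag{11}$$

In particular, the $m_u$ are bounded on compact sets. Let $m$ be a vague subsequential limit.

To see that no mass escapes in (11), choose similarly $\tau_u^\pm\to\tau\pm1$. For large $u$,
$$m_u(a+\tau_ub>x,\ |b|>L)\le\sum_\pm m_u(a+\tau_u^\pm b>x+L/2).$$
The limit of the right side is $O(e^{-L/2})$. Large values of $a+\tau_ub$ are controlled by (11) itself. Hence $m_u\to m$ weakly on $\{a>0\}$, and

$$m(a+\tau b>x)=\exp(-x+\sigma^2\tau^2/2).\tag{12}$$

This holds first for those $x$ with $m(a+\tau b=x)=0$, and then for all $x$ by monotonicity.

**Step 3.** We show that (12) determines $m$. Let $g\in C_c^\infty(\mathbb R)$ be nonnegative, and let $k\ge0$. Let $\varphi$ be the $k$-fold primitive of $g$ that vanishes on a half-line $(-\infty,x_0]$. By (12) and integration by parts,
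$$\int\varphi(a+\tau b)\,dm=e^{\sigma^2\tau^2/2}\int\varphi(x)e^{-x}dx=e^{\sigma^2\tau^2/2}\int g(x)e^{-x}dx.$$

We may differentiate $k$ times at $\tau=0$. Indeed, for $|\tau|\le1$ the integrand and its derivatives vanish unless $a+|b|>x_0$. On that set, $d=a+2|b|$ satisfies $|b|<d-x_0$ and $a+\tau b\le d$. The derivatives are therefore bounded by a polynomial in $d$. This bound is integrable on $\{d>x_0\}$, since $m(d>x)\le2e^{2\sigma^2-x}$ by (12). We obtain
$$\int b^kg(a)\,dm=\mathbb E(\sigma G)^k\int g(x)e^{-x}dx.$$

The normal law is determined by its moments, so $m=e^{-a}da\otimes N(0,\sigma^2)$. The left side of (4) equals $\sqrt\gamma\,B$, which proves (4). Finally, (5) follows from $|Z(s)-Z(t)-(s-t)Z'(t)|\le M$. ∎

### S.5 Proof of Theorem 4.3

For $w\in(0,1)$ and $\beta>0$, let $\mathcal A(w,\beta)=\{Z(t_w)>\beta u\gamma_w\}$. By (1) and (2), its $\mathbb P_t$-probability is of order $e^{-\beta u}$. Conditionally on it, (5) at the dose $t_w$ gives

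$$Z(t)/u\to\beta(\gamma_w-w\dot\gamma_w),\qquad Z(s)/u\to\beta\{\gamma_w+(1-w)\dot\gamma_w\}\tag{13}$$

in probability. This holds under $\mathbb P_{t_w}$, and therefore under $\mathbb P_t$ by (1).

(i) The convex function $\gamma_w-w$ is positive at $0$ and negative at $1$. It has a unique root $w_*$, and $d:=\dot\gamma_{w_*}<1$. Write $q=q_t(\alpha)$ and $Q=\mathbb E_t[Y(s)\mathbf 1\{Y(t)>q\}]$.

For $w\in(w_*,1)$, (10) gives
$$Q\le q^{-(1-w)/w}\,\mathbb E_t\{Y(s)Y(t)^{(1-w)/w}\}\le q^{-(1-w)/w}e^{M/w}\,\mathbb E_tY(t_w)^{1/w}.$$
The last expectation is finite because $\gamma_w<w$. Letting $w\downarrow w_*$ gives $\limsup u^{-1}\log Q\le-\gamma_0(1-w_*)/w_*$.

For the lower bound, take $\beta>\beta_0=\gamma_0/\{w_*(1-d)\}$. By (13), given $\mathcal A(w_*,\beta)$ we have $Y(t)>q$ with probability tending to one. Hence
$$\liminf u^{-1}\log Q\ge\beta\{w_*+(1-w_*)d\}-\beta=-\beta(1-w_*)(1-d).$$
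Letting $\beta\downarrow\beta_0$ matches the upper bound.

Now divide $Q$ by $\mathbb P_t\{Y(t)>q\}\sim e^{-u}$ and by $\mathrm{TM}_t(\alpha)\sim q/(1-\gamma_0)$. The resulting exponent is $1-\gamma_0/w_*=(\gamma_{w_*}-\gamma_0)/w_*$.

(ii) Put $l(w)=(1-w)\gamma_0+w\gamma_1$. The ratio $\gamma_w/l(w)$ is at most one and equals one at the endpoints, so it has an interior minimizer $w$. By (3) and (10), the joint exceedance implies $Z(t_w)\ge u\,l(w)-O(1)$. This has probability $O(e^{-u/\eta})$.

Conversely, $\eta l$ is the tangent to the tail index at the minimizer. The limits in (13) are therefore $\beta\eta\gamma_0$ and $\beta\eta\gamma_1$. For every $\beta>1/\eta$, both exceedances occur with probability tending to one given $\mathcal A(w,\beta)$. Let $\beta\downarrow1/\eta$. ∎

### S.6 Proof of Theorem 5.1

For fixed $x$, put
$$p_N(t,x)=\mathbb P\big[|T-t|\le h,\ \log Y>\gamma(t)\{\log(Nh)+x\}\big].$$
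The density $f_T$ is bounded above and away from zero, and $h\log N=1$. By (2) and the Lipschitz continuity of $\gamma$, for all sufficiently large $N$,
$$C^{-1}e^{-x}\le Np_N(t,x)\le Ce^{-x},$$
where $C$ does not depend on $t$ or $x$.

The local maximum is at most $\gamma(t)\{\log(Nh)+x\}$ with probability $\{1-p_N(t,x)\}^N$. Thus $\hat\gamma(t)-\gamma(t)=O_p(1/\log N)$, with probability bounds uniform in $t$. Since $\gamma\in C^3$, for $t\in[b_N,1-b_N]$ we get
$$\hat\gamma^{(1)}(t)-\gamma'(t)=O_p\{(\log N)^{-2/3}\},\qquad\hat\gamma^{(2)}(t)-\gamma''(t)=O_p\{(\log N)^{-1/3}\}.$$

These bounds also hold at the independent dose $T$, which lies in $[b_N,1-b_N]$ with probability tending to one. Since $\log Y=O_p(u)$ and $u=o\{(\log N)^{4/3}\}$, replacing the estimates by their targets moves the endpoints of $I_\kappa$ by $o_p(\sqrt u)$.

(i) The curvature condition gives $D\le\{\gamma''(T)+\kappa\gamma(T)+o_p(1)\}\log Y$. Apply Theorem 3.2(ii) with $\lambda_0=u^{2/5}$ and $0<x<\Phi^{-1}(1-\alpha_0/2)$. The limiting non-coverage is at most $2\{1-\Phi(x)\}$. Let $x$ increase to $\Phi^{-1}(1-\alpha_0/2)$. If $Z''(T)/\log Y\to-\kappa$, the bound on $D$ is an equality, and Theorem 3.2(i) gives exact coverage.

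(ii) Every difference quotient $\{Z(s)-Z(t)\}/(s-t)$ is within $M=o(\sqrt u)$ of $Z'(t)$. The claim follows from (4), since $\log Y=\log q_t(\alpha)+O_p(1)$. ∎
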